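# How Far Can the Out-of-Bag Error Be Trusted? A Cube-Root Law for Bagged Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Breiman suggested that the out-of-bag (OOB) error of a bagged classifier is as accurate as a test set of the same size. We determine its worst-case accuracy for binary majority votes, with no assumption on the base learner or the data distribution. With $n$ examples and $B\ge n$ trees, the OOB error misses the true error of the out-of-bag sub-forests by $t$ with probability $O(\log B/(\sqrt n\,t^{3/2}))$. This bound is sharp up to constants once $B$ exceeds a fixed power of $n$. A bagged histogram attains it, up to the logarithm, for every $B\ge n$. The typical worst-case deviation is therefore about $n^{-1/3}$, as for a test set of size $n^{2/3}$. We also give a distribution-free confidence interval for the error of the full forest, whose width adapts to the observed OOB margins. The proofs use variability under resampling to control variability under fresh data.

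## 1 Introduction

### 1.1 Background

Random forests are usually validated without a test set. Each training example is classified by the trees that did not see it, and the fraction of mistakes is reported. On empirical evidence, Breiman (1996, 2001) proposed that this estimate is as accurate as a test set of size $n$, which would mean a deviation of order $n^{-1/2}$. Confidence intervals around it have been proposed and assessed by simulation (Rajanala et al., 2022), without a finite-sample coverage guarantee.

The available theory has two limitations. First, bagging makes *averaged* predictions stable (Soloff et al., 2024), but a vote is a discontinuous function of the average. Second, the classical analysis of leave-one-out estimates bounds their mean squared error (Rogers and Wagner, 1978; Devroye and Wagner, 1979). That quantity has order $n^{-1/2}$ even for the rule that predicts the majority label, so it cannot certify a deviation below $n^{-1/4}$.

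We start from an idea of Lan, Liu and Schäfer (2025). In their account of SGD, variability under resampling of the training set stands in for *algorithmic variability*, the response of the solution to replacing one example. Generalization is then governed by a quadratic function of that response. For bagging, we turn both steps into finite-sample inequalities.

### 1.2 Our Contributions

- We prove a tail bound of order $n^{-1/2}t^{-3/2}\log B$ for every base learner and distribution. It passes the $n^{-1/4}$ barrier by treating rare near-ties separately from ordinary fluctuations.
- We prove matching lower bounds. They refute the test-set claim for a decision tree with fixed splits, and show that the factor $\log B$ is necessary for large forests.
- We construct a finite-sample confidence interval for the full forest. It contains no complexity term and does not deteriorate as trees are added.

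### 1.3 Paper Outline

Section 2 defines the problem and describes an idealized example. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 discusses earlier work, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Bagging and the Out-of-Bag Error

Let $S=(z_1,\dots,z_n)$, $n\ge3$, consist of i.i.d. examples $z=(x,y)$ from a distribution $\mathcal D$, with $y\in\{\pm1\}$. A *base learner* is any measurable map from a list of examples and a random seed to a $\pm1$-valued classifier.

Independently for $b=1,\dots,B$, draw a *bag* of $n$ indices uniformly with replacement, and train $h_b$ on the corresponding examples. We call $h_b$ a tree, whatever its form. Let $J_b$ be the set of indices drawn, and put $p=\Pr(i\notin J_b)\in[8/27,1/e]$.

The vote totals of the full forest and of its $i$-th out-of-bag sub-forest are
$$v(z)=\sum_b y\,h_b(x),\qquad v_i(z)=\sum_b \mathbf 1\{i\notin J_b\}\,y\,h_b(x).$$
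Let $\theta(u)=\mathbf 1\{u<0\}+\frac12\mathbf 1\{u=0\}$. With $z\sim\mathcal D$ a fresh example, define
$$\hat R=\frac1n\sum_i\theta(v_i(z_i)),\qquad R^\circ=\frac1n\sum_i\mathbb E_z\theta(v_i(z)),\qquad R=\mathbb E_z\theta(v(z)).$$
These are the OOB error, the mean true error of the sub-forests, and the true error of the forest. All three depend on the realized data and trees.

### 2.2 The Two Targets

The OOB error is exactly unbiased for $R^\circ$. It can be biased for $R$ because the sub-forests are smaller, as Breiman noted. For instance, suppose the trees ignore the data and are correct with probability $(1+B^{-1/2})/2$. By the central limit theorem, $\mathbb E\hat R-\mathbb ER$ tends to a positive constant as $B\to\infty$.

A guarantee for $R$ must therefore involve the margins. Theorem 1 concerns $R^\circ$, Theorem 2 concerns $R$, and the lower bounds apply to both.

### 2.3 An Idealized Example

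Split the input space into $m$ equally likely cells, and let each tree predict the majority label of its bag in each cell. Let the labels be pure noise, so that $R=R^\circ=1/2$.

A cell holds about $s=n/m$ examples, and its labels are exactly tied with probability of order $s^{-1/2}$. Leaving out any example of a tied cell tilts the vote against that example. The cell then shifts $\hat R$ by order $1/m$.

Taking $m\approx1/t$ suggests that a deviation $t$ has probability about $m/\sqrt s=n^{-1/2}t^{-3/2}$. Theorem 3 makes this calculation rigorous. Theorem 1 shows that no base learner is worse by more than a logarithm.

## 3 Theoretical Results

### 3.1 Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. Put $\Lambda=\log(nB)$ and $N=n-1$.

Let $W=(z_2,\dots,z_n)$. Obtain $W'$ by replacing $z_2$ with an independent copy $z_2'$. Obtain $W^\varepsilon$ by redrawing each coordinate independently with probability $\varepsilon$. For a fixed test example $z$, the *expected margin* is the symmetric function
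$$g(W)=\mathbb E[\,y\,h_1(x)\mid W,\ 1\notin J_1\,].$$

Write $f=\sum_Af_A$ for the orthogonal Hoeffding decomposition in $L^2(\mathcal D^N)$, and $f_j=\sum_{|A|=j}f_A$. The *degree* of $f$ is the largest $j$ with $f_j\ne0$. For symmetric $f,\tilde f$ we use the standard identities
$$\mathbb E\big[(f(W)-f(W'))(\tilde f(W)-\tilde f(W'))\big]=\frac2N\sum_j j\langle f_j,\tilde f_j\rangle,\tag{1}$$
$$T_\varepsilon f:=\mathbb E[f(W^\varepsilon)\mid W]=\sum_j(1-\varepsilon)^jf_j .\tag{2}$$

### 3.2 Bootstrap Control of the Algorithmic Variability

Given the data, the variance of one tree's vote is $1-g^2$. This bootstrap variance bounds the response to fresh data at every order.

**Lemma 1.** *With $\rho=7/8$, for every $z$,*
$$\sum_{j\ge1}(\rho^{-j}-1)\|g_j\|^2\le\mathbb E[1-g^2].$$

Equivalently, $\sum_{j\ge0}\rho^{-j}\|g_j\|^2\le1$. Together with (1), this gives
$$\sum_{j>D}\|g_j\|^2\le\rho^D,\qquad\sum_jj^2\|g_j\|^2\le C,\qquad\mathbb E(g(W)-g(W'))^2\le C/n.\tag{3}$$

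Thus a forest of $B$ trees essentially thresholds a statistic of degree $O(\Lambda)$. The following recent result controls such thresholds.

**Proposition 1** (OpenAI, 2026). *Let $f=\operatorname{sign}P$, where $P$ is a polynomial of degree at most $D$ on $\{\pm1\}^k$ and $\operatorname{sign}0=1$. Flipping a uniform coordinate of a uniform input changes $f$ with probability at most $8D/\sqrt k$.*

Appendix B contains a proof. Combining the proposition with Lemma 1 gives a noise-sensitivity bound.

**Lemma 2.** *Let $\varphi:\mathbb R\to[0,1]$ be monotone and $\sqrt B$-Lipschitz. For every $z$ and every integer $1\le k\le n$,*
$$\mathbb E\big|\varphi(g(W))-\varphi(g(W^{1/k}))\big|\le C\Lambda/\sqrt k .$$

### 3.3 Decomposition of the Out-of-Bag Deviation

A *score* is a family $a_i(z)=F(z,S_{-i},v_i(z))\in[0,1]$, where $S_{-i}$ omits $z_i$ and $F$ is symmetric in the entries of $S_{-i}$. Its deviation is
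$$\operatorname{Dev}(a)=\frac1n\sum_i\big(a_i(z_i)-\mathbb E_za_i(z)\big).$$

To compare examples 1 and 2, give every tree a *type*:

- A tree has type 0 if its bag omits both indices.
- It has type 1 if its bag omits only index 1, and type 2 if it omits only index 2.
- If its bag contains both, a fair coin assigns type 1 or 2.

Let $\mathcal G$ be generated by $z_3,\dots,z_n$, all the types, and the bags and seeds of the type-0 trees. Put
$$\alpha(z,z_2)=\mathbb E[a_1(z)\mid\mathcal G,z_2],\qquad\Delta=\alpha(z_1,z_2)-\alpha(z_1,z_2').$$

**Lemma 3.** *Every score satisfies $\mathbb E\operatorname{Dev}(a)^2\le\frac1{4n}+\frac12\mathbb E\Delta^2$.*

Replacing one example may completely change most of the trees. The lemma is useful because $\Delta$ averages over the affected trees before it is squared.

### 3.4 The Tail Bound

**Theorem 1.** *For every base learner, distribution, $B\ge1$ and $t>0$,*
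$$\Pr\big(|\hat R-R^\circ|\ge t\big)\le C\left(\frac{\Lambda}{\sqrt n\,t^{3/2}}+\frac1{\sqrt B\,t}\right).$$

For $B\ge n$, the first term absorbs the second, since only $t\le1$ matters.

The proof smooths the loss by redrawing a fraction $1/k$ of the data, while holding the Monte Carlo noise of the vote fixed. Smoothing costs about $\Lambda/\sqrt k$ in $L^1$. The smoothed score has mean squared deviation about $\Lambda\sqrt k/n$. Choosing $k\approx nt$ balances the two resulting tail bounds.

### 3.5 A Confidence Interval for the Full Forest

Let $\hat M(\tau)=\frac1n\#\{i:|v_i(z_i)|\le\tau pB\}$ be the observed fraction of small OOB margins.

**Theorem 2.** *Fix $\tau,\delta\in(0,1)$. For every base learner, distribution and $B\ge1$, with probability at least $1-\delta$,*
$$|\hat R-R|\le\hat M(2\tau)+\frac C{\sqrt{n\tau\delta}}+\frac C{\tau^2\delta}\Big(\frac1n+\frac1B\Big).$$

Suppose $B\ge n$. If $\hat M(2\tau)=O(\tau)$ at $\tau=(n\delta)^{-1/3}$, the half-width is $O((n\delta)^{-1/3})$. If all but an $O(n^{-1/2})$ fraction of the margins exceed a constant, it is $O((n\delta)^{-1/2})$. A union bound over a grid allows $\tau$ to be chosen from the data.

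## 4 Worst-Case Examples

**Theorem 3.** *There are absolute constants $n_0,C_0,c$ such that the following hold for $n\ge n_0$ and $0<t\le c$. In both parts the labels are pure noise, so $R=R^\circ=1/2$.*

*(a) If $B\ge n$, some bagged histogram rule satisfies*
$$\Pr(|\hat R-\tfrac12|\ge t)\ge c\min\Big\{1,\frac1{\sqrt n\,t^{3/2}}\Big\}.$$

*(b) If $B\ge n^{C_0}$, some base learner and distribution satisfy*
$$\Pr(|\hat R-\tfrac12|\ge t)\ge c\min\Big\{1,\frac{\log B}{\sqrt n\,t^{3/2}}\Big\}.$$

Part (b) rests on a converse to Lemma 1: bagging can implement threshold rules of degree proportional to $\log B$.

**Lemma 4.** *Let $\mathcal D$ be atomless. Let $Q(W,x)$ be symmetric and of degree at most $D\le N$ in $W$, with $\mathbb EQ^2\le1$. Let $\gamma\in(0,1]$ and $B\ge121^Dn^6\gamma^{-4}$. There is a base learner such that, outside an event of probability at most $n\Pr(|Q|<\gamma)+C/n$, every $v_i(z_i)$ has the sign of $y_iQ(S_{-i},x_i)$.*

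Theorems 1 and 3, with integration over $t$ for the mean, give the worst-case law up to constants.

**Corollary 1.** *Let $n\ge n_0$, $B\ge n^{C_0}$ and $0<t\le c$. Taking suprema over base learners and distributions,*
$$\sup\Pr(|\hat R-R^\circ|\ge t)\asymp\min\Big\{1,\frac{\log B}{\sqrt n\,t^{3/2}}\Big\},\qquad\sup\mathbb E|\hat R-R^\circ|\asymp\min\Big\{1,\frac{(\log B)^{2/3}}{n^{1/3}}\Big\}.$$
*For $\delta$ below an absolute constant, the smallest fixed half-width around $\hat R$ that always covers $R^\circ$ with probability $1-\delta$ has order $\min\{1,(\log B/\delta)^{2/3}n^{-1/3}\}$.*

For $n\le B<n^{C_0}$, the upper and lower tail bounds differ by a factor $O(\log n)$.

## 5 Related Work

**Out-of-bag perspective.** Rajanala et al. (2022) derive delta-method and jackknife standard errors for the OOB error. Janitza and Hornung (2018) report overestimation on balanced data without signal, a setting close to Section 2.3. Lorenzen et al. (2019) study PAC-Bayesian upper bounds built from OOB samples. Margin bounds for votes go back to Schapire et al. (1998); theirs depend on the complexity of the base class, whereas Theorem 2 does not.

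**Algorithmic stability perspective.** Soloff et al. (2024) prove assumption-free stability of averaged bagged predictions, and Barber and Samworth (2026) treat more general ensembles. The proof of Theorem 2 uses the former result. Lemma 3 adapts the loss-stability argument of Kumar et al. (2013) and Bayle et al. (2020) to sub-forests that share random trees. Nachum et al. (2025) study mean squared error lower bounds for cross-validation through the majority rule, which is the one-cell case of our histogram. Theorem 1 shows that, for bagged votes, a mean squared error of order $n^{-1/2}$ must come from rare events.

**Spectral perspective.** Attenuation of Hoeffding components under subsampling is classical (Efron and Stein, 1981; Dembo et al., 2001), and Su et al. (2026) develop it for subagging. Lemma 1 is a version for the bootstrap. Proposition 1 is the asymptotic Gotsman–Linial conjecture. The earlier bound of Kane (2014) grows too quickly with the degree for our purposes. The random-block reduction in Lemma 2 is due to Peres (2004); see also Diakonikolas et al. (2009) and Harsha et al. (2009).

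## 6 Conclusion

For arbitrary bagged votes, the OOB deviation has worst-case scale $n^{-1/3}$, up to logarithms, and tail exponent $3/2$. Breiman's claim therefore fails in general, although the observed margins can certify the test-set rate for a particular forest.

The results concern binary labels, and the constants are not optimized. The lower bounds apply to the OOB estimate itself. Whether a different estimate built from the same forest can always approach $n^{-1/2}$ remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Condition on $1\notin J_1$. The bag then consists of $n$ uniform draws from $N\ge2$ indices. Each index appears with probability $1-(1-1/N)^{N+1}\le\rho$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\Pr(A\subseteq J_1)\le\rho^{|A|}$.

Fix the bag and seed, jointly denoted by $\omega$. The vote $H^\omega(W)=yh_1(x)$ has norm one, and $H^\omega_A=0$ unless $A\subseteq J_1$. By Cauchy–Schwarz,
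$$\|g_A\|^2=\big\|\mathbb E_\omega[\mathbf 1\{A\subseteq J_1\}H_A^\omega]\big\|^2\le\rho^{|A|}\,\mathbb E_\omega\|H^\omega_A\|^2 .$$
Divide by $\rho^{|A|}$, sum over all $A$, and subtract $\mathbb Eg^2$. ∎

### A.2 Proof of Lemma 2

Choose $D=O(\Lambda)$ with $\sqrt B\rho^{D/2}\le1/n$, and let $Q=\sum_{j\le D}g_j$. By (3), replacing $g$ with $Q$ changes the expectation by at most $2/n$.

Take two independent copies of $W$, and assign each coordinate independently to one of $k$ blocks, uniformly. For $\sigma\in\{\pm1\}^k$, let $W_\sigma$ take block $r$ from the copy selected by $\sigma_r$.

Given the copies and the blocks, $Q(W_\sigma)$ is a polynomial of degree at most $D$ in $\sigma$. Flipping a uniform coordinate of a uniform $\sigma$ produces a pair with the law of $(W,W^{1/k})$. Proposition 1 therefore gives, for every $u$,
$$\Pr\big(\mathbf 1\{Q(W)\ge u\}\ne\mathbf 1\{Q(W^{1/k})\ge u\}\big)\le8D/\sqrt k .$$
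Integrate against $|\varphi'(u)|\,du$, which has total mass at most one. ∎

### A.3 Proof of Lemma 3

Let $\xi_i=a_i(z_i)-\mathbb E_za_i(z)$. The function $a_1$ is independent of $z_1$, so $\mathbb E\xi_1^2\le1/4$. By exchangeability, it remains to bound $\mathbb E\xi_1\xi_2$.

Given $\mathcal G,z_1,z_2$, the variable $\xi_1$ depends only on the bags and seeds of type 1, and $\xi_2$ only on those of type 2. They are therefore conditionally independent.

Let $\alpha_i=\mathbb E[a_i(z_i)\mid\mathcal G,z_1,z_2]$, so that $\alpha_1=\alpha(z_1,z_2)$. Let $L_i=I-\mathbb E_{z_i}$. These operators are commuting orthogonal projections, and the conditional mean of $\xi_i$ is $L_i\alpha_i$. Hence
$$\mathbb E\xi_1\xi_2=\langle L_1\alpha_1,L_2\alpha_2\rangle=\langle L_2\alpha_1,L_1\alpha_2\rangle\le\|L_2\alpha_1\|^2=\tfrac12\mathbb E\Delta^2 .$$
The inequality uses Cauchy–Schwarz and the symmetry between indices 1 and 2. ∎

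### A.4 The Conditional Law of the Vote

The next two proofs share the following description. Take $z=z_1$, and write $g=g(W)$ and $g'=g(W')$.

Given $W$ and $z$, the total $v_1(z)$ is a sum of $B$ i.i.d. variables in $\{0,\pm1\}$. Each is nonzero with probability $p$ and has mean $pg$.

Let $q$ be the probability of type 1, and let $\beta=\Pr(1\notin J_b\mid\text{type }1)$. We have $\Pr(1\notin J_b,2\in J_b)\ge p(1-1/e)\ge1/7$ and $\Pr(1,2\in J_b)\ge1-2/e\ge1/4$. Thus $q\ge1/7$ and $\beta\in[1/7,7/8]$.

Given $\mathcal G,z,z_2$,
$$v_1(z)=A_0+\sum_{b=1}^KY_b.\tag{4}$$
Here $A_0$ is the type-0 total, which does not depend on $z_2$. The number $K\sim\operatorname{Bin}(B,q)$ of type-1 trees is independent of the data. The $Y_b\in\{0,\pm1\}$ are i.i.d., are nonzero with probability $\beta$, and have a mean $\mu=\mu(W,z)$. Their variance is $\beta-\mu^2\ge\beta-\beta^2\ge c$.

Type-2 trees contribute nothing to $v_1$. So, with $\mu'=\mu(W',z)$,
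$$q(\mu-\mu')=p(g-g').\tag{5}$$

### A.5 Proof of Theorem 1

We may assume $1/n\le t\le1$ and $t\sqrt B\ge1$, since otherwise the claim is trivial. Let $k=\lceil nt\rceil$ and $\varepsilon=1/k$. Define
$$U=\frac{v_1(z)-Bpg(W)}{\sqrt B},\qquad f_u(W)=\theta\big(u+\sqrt B\,p\,g(W)\big),\qquad F_u=T_\varepsilon f_u .$$
Then $\theta(v_1(z))=f_U(W)$. Both $f_u$ and $F_u$ lie in $[0,1]$ and are nonincreasing in $u$. Define the score $a_1(z)=F_U(W)$, and likewise for the other indices.

Let $\nu$ be the standard Cauchy law. Apply Lemma 2 to $\varphi(w)=\int\theta(u+\sqrt Bpw)\,d\nu(u)$. Since $\theta$ is monotone, this gives
$$\eta:=\mathbb E\int|f_u(W)-f_u(W^\varepsilon)|\,d\nu(u)\le C\Lambda/\sqrt k.\tag{6}$$

We also use the following fact. If two laws differ by at most $\kappa$ on every half-line, their integrals of a function of total variation at most two differ by at most $2\kappa$.

*Step 1: the cost of smoothing.* Given $W$ and $z$, the Berry–Esseen theorem places $U$ within $C/\sqrt B$ of a centered Gaussian on every half-line. This Gaussian has variance $p-p^2g^2\in[c,1]$, so its density is at most $C$ times that of $\nu$.

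The function $u\mapsto|f_u(W)-F_u(W)|$ has total variation at most two. By Jensen's inequality, its expected $\nu$-integral is at most $\eta$. Consequently,
$$\mathbb E|\hat R-R^\circ-\operatorname{Dev}(a)|\le2\,\mathbb E|f_U(W)-F_U(W)|\le C(\eta+B^{-1/2}).\tag{7}$$

*Step 2: stability at a fixed threshold.* We have $j(1-\varepsilon)^{2j}\le\sum_{l<j}(1-\varepsilon)^l=k(1-(1-\varepsilon)^j)$. By (1) and (2),
$$\mathbb E(F_u(W)-F_u(W'))^2\le\frac{2k}N\sum_j\big(1-(1-\varepsilon)^j\big)\|(f_u)_j\|^2=\frac kN\,\mathbb E(f_u(W)-f_u(W^\varepsilon))^2 .$$
Integrating over $u$ gives
$$\mathbb E\int(F_u(W)-F_u(W'))^2\,d\nu(u)\le k\eta/N.\tag{8}$$

*Step 3: the Monte Carlo noise.* The event $K<qB/2$ has probability at most $C/B$, and $|\Delta|\le1$. Work outside this event. By (4), the conditional mean and variance of $U$ given $\mathcal G,z,z_2$ are
$$\bar u=\frac{A_0+K\mu-Bpg}{\sqrt B},\qquad\varsigma^2=\frac KB(\beta-\mu^2)\in[c,1].$$
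Use primes for their values with $z_2'$ in place of $z_2$. Identity (5) gives
$$\bar u-\bar u'=\frac{K-qB}{\sqrt B}(\mu-\mu'),\qquad|\varsigma^2-\varsigma'^2|\le2|\mu-\mu'|.$$

Let $\Gamma=\mathcal N(\bar u,\varsigma^2)$. By Berry–Esseen and comparison of the two Gaussians, both conditional laws of $U$ are within
$$\kappa=\frac C{\sqrt B}+C\Big(1+\frac{|K-qB|}{\sqrt B}\Big)|g-g'|$$
of $\Gamma$ on every half-line. Hence
$$|\Delta|\le\int|F_u(W)-F_u(W')|\,d\Gamma(u)+C\kappa .$$

Independence of $K$ from the data, together with (3), gives $\mathbb E\kappa^2\le C(1/B+1/n)$. The density of $\Gamma$ is at most
$$\frac C{1+(u-\bar u)^2}\le\frac{2C(1+\bar u^2)}{1+u^2}.$$
Moreover, $\mathbb E[\bar u^2\mid W,W',z]\le\mathbb E[U^2\mid W,z]\le1$. Jensen's inequality and (8) now yield $\mathbb E\Delta^2\le C(k\eta/n+1/n+1/B)$. By Lemma 3 and (6),
$$\mathbb E\operatorname{Dev}(a)^2\le C\big(\Lambda\sqrt k/n+1/B\big).\tag{9}$$

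*Step 4: the tail.* Apply Markov's inequality to (7) and Chebyshev's inequality to (9):
$$\Pr(|\hat R-R^\circ|\ge t)\le C\Big(\frac\Lambda{t\sqrt k}+\frac1{t\sqrt B}+\frac{\Lambda\sqrt k}{nt^2}+\frac1{Bt^2}\Big).$$
Since $nt\le k\le2nt$ and $t\sqrt B\ge1$, the theorem follows. ∎

### A.6 Proof of Theorem 2

Put $\bar v_i=v_i/(pB)$ and $\bar v=v/B$. Let $\varphi_+$ equal one on $(-\infty,\tau]$, zero on $[2\tau,\infty)$, and be linear in between. Let $\varphi_-(u)=\varphi_+(u+3\tau)$, and define the scores $a_i^\pm=\varphi_\pm(\bar v_i)$.

If $|u-w|<\tau$, then $\varphi_-(u)\le\theta(w)\le\varphi_+(u)$. Also, $|\varphi_\pm(u)-\theta(u)|\le\mathbf 1\{|u|\le2\tau\}$. It follows that
$$|\hat R-R|\le\hat M(2\tau)+\max_\pm|\operatorname{Dev}(a^\pm)|+Z,\qquad Z=\frac1n\sum_i\Pr\nolimits_z\big(|\bar v_i(z)-\bar v(z)|\ge\tau\big).\tag{10}$$

*The deviations.* Raising $\mu$ in (4) can be coupled by changing some votes from $-1$ to $+1$. Since $\varphi_\pm$ is nonincreasing and $1/\tau$-Lipschitz, (5) shows that $\Delta(g'-g)\ge0$ and $|\Delta|\le C|g-g'|/\tau$.

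The law of $v_1(z)$ given $W,z$ depends only on $g$. Hence $\mathbb E[\Delta\mid W,W',z]=\Phi(g)-\Phi(g')$ for a fixed function $\Phi$ with values in $[0,1]$. By (1), Cauchy–Schwarz and (3),
$$\mathbb E\Delta^2\le\frac C\tau\,\mathbb E\big[(g'-g)(\Phi(g)-\Phi(g'))\big]\le\frac C{\tau N}\,\mathbb E_z\Big(\sum_jj^2\|g_j\|^2\Big)^{1/2}\le\frac C{\tau n}.$$
Lemma 3 gives $\mathbb E\operatorname{Dev}(a^\pm)^2\le C/(\tau n)$.

*The remainder.* Given $S$ and $z$, both $\bar v_i$ and $\bar v$ have variance at most $C/B$. Their means differ by $p^{-1}\operatorname{Cov}(yh_1(x),\mathbf 1\{i\notin J_1\})$.

The covariance matrix of these $n$ indicators has diagonal entries at most $1/4$ and equal, nonpositive off-diagonal entries. Its operator norm is therefore at most $1/2$. So the squared differences of the means sum to at most $C$, as in Soloff et al. (2024). This gives $\mathbb EZ\le C\tau^{-2}(1/n+1/B)$.

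Apply Chebyshev's and Markov's inequalities to the three random error terms in (10), each at level $\delta/3$. ∎

### A.7 Proof of Lemma 4

For $A\subseteq\{2,\dots,n\}$ of size $j$, let $\pi_j=\Pr(A\subseteq J_1\mid1\notin J_1)$, with $\pi_0=1$. For $j\ge1$, form $j$ disjoint groups of $\lfloor n/j\rfloor$ draws. A group hits a specified set of $r\le j$ indices with probability at least $1-e^{-r/(2j)}\ge r/(4j)$. Requiring each group in turn to supply a new element of $A$ gives
$$\pi_j\ge j!/(4j)^j\ge11^{-j}.$$

Since $Q$ is symmetric, its Hoeffding components are $Q_A=Q^{(|A|)}(z_A,x)$ for symmetric kernels $Q^{(j)}$. Since $\mathcal D$ is atomless, the learner can identify duplicates in its bag. It can therefore compute
$$\hat Q(x)=\sum_{A\subseteq J_1,\ |A|\le D}Q^{(|A|)}(z_A,x)/\pi_{|A|}.$$
Conditional on $1\notin J_1$, we have $\mathbb E[\hat Q\mid W,x]=Q$. Orthogonality gives $\mathbb E\hat Q^2=\sum_A\mathbb EQ_A^2/\pi_{|A|}\le11^D$.

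Let $M=11^Dn^2/\gamma$. The learner outputs $h(x)=\operatorname{sign}(\hat Q(x)-M\zeta)$, where the seed $\zeta$ is uniform on $[-1,1]$. Averaged over $\zeta$, $Mh(x)$ equals $\hat Q(x)$ clipped to $[-M,M]$. Thus $\bar h=\mathbb E[h(x)\mid W,x,1\notin J_1]$ satisfies $\mathbb E|M\bar h-Q|\le11^D/M$.

Outside an event of probability $\Pr(|Q|<\gamma)+2/n^2$, therefore, $\bar h$ has the sign of $Q$ and $|\bar h|\ge\gamma/(2M)$. In that case, Chebyshev's inequality shows that the sub-forest's vote fails to have this sign with probability at most $1/(Bp\bar h^2)\le C/n^2$. A union bound over $i$ finishes the proof. ∎

### A.8 Proof of Theorem 3

**One exceptional cell.** Let $X_1,\dots,X_m$ be independent and centered, let $s>0$, and suppose that $X_r\ge-s$ for $r\in I$. We claim that, for $a\in(0,1)$,
$$\Pr\Big(\Big|\sum_rX_r\Big|\ge\frac{as}4\Big)\ge\frac a{24}\min\Big\{1,\sum_{r\in I}\Pr(X_r\ge as)\Big\}.\tag{11}$$

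Take independent copies $X_r'$. For $r\in I$, Markov's inequality applied to $X_r'+s$ gives $\Pr(X_r'<as/2)\ge a/3$. Hence $\Pr(|X_r-X_r'|\ge as/2)\ge\frac a3\Pr(X_r\ge as)$.

By symmetrization and Lévy's inequality, the left side of (11) is at least $\frac14\Pr(\max_r|X_r-X_r'|\ge as/2)$. Independence and $1-e^{-u}\ge\frac12\min\{1,u\}$ prove the claim.

In both parts, monotonicity in $t$ lets us assume $t\ge n^{-1/3}$. We use $m\asymp1/t$ equally likely cells, with $m\le n^{1/3}$, and put $s=n/m\ge n^{2/3}$. Let $n_r$ be the number of examples in cell $r$. Labels are uniform and independent of the inputs.

**Part (a).** Use the histogram learner of Section 2.3, breaking ties by a fair coin. Let $X_r$ be the sum of $\theta(v_i(z_i))-\frac12$ over the examples in cell $r$. Let $\mathcal F$ be generated by the inputs, bags and seeds. Given $\mathcal F$, the $X_r$ are independent and centered, and their sum is $n(\hat R-\frac12)$.

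We need an elementary estimate. The sign of a sum of $K\ge1$ i.i.d. signs with mean $u\ge0$ has expectation at least $c\min\{1,u\sqrt K\}$, where a zero sum counts as zero. Indeed, for $K=2j+1$ the derivative in $u$ is $K\binom{2j}j4^{-j}(1-u^2)^j$, and $K=2j+2$ gives the same expectation. By the Paley–Zygmund inequality, the estimate extends to binomial $K$ with $\mathbb EK\ge1/4$, with $\mathbb EK$ in place of $K$.

Call a cell *good* if $n_r$ is even and lies in $[s/2,2s]$. For $m\ge2$ and large $n$, this has probability at least $1/3$. Given $\mathcal F$, a good cell has tied labels with probability $\asymp s^{-1/2}$.

Fix data in which a good cell is tied, and let $i$ belong to it. The other labels in the cell have mean $-y_i/(n_r-1)$. A bag omitting $i$ draws a binomial number of them, with mean at least $n_r-1$. The estimate shows that the expected margin at $z_i$ is at most $-c/\sqrt s$.

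Apply the estimate again to the $\operatorname{Bin}(B,p)$ trees omitting $i$. Since $B\ge s$, the expected loss at $z_i$ is at least $\frac12+c$. Thus $\mathbb E[X_r\mid S]\ge2as$ for an absolute constant $a>0$. As $X_r\le s$, it follows that $\Pr(X_r\ge as\mid S)\ge a$.

Let $\Sigma$ be the sum, over good cells, of $\Pr(\text{cell }r\text{ is tied and }X_r\ge as\mid\mathcal F)$. We have shown that
$$\Sigma\le Cm/\sqrt s\le C,\qquad\mathbb E\Sigma\ge cm/\sqrt s .$$
Applying (11) conditionally on $\mathcal F$ gives
$$\Pr\big(|\hat R-\tfrac12|\ge a/(4m)\big)\ge c\,m^{3/2}/\sqrt n .$$
Take $m=\lfloor a/(4t)\rfloor$, which is at least two when $t\le a/8$.

**Part (b).** Set $m=\lfloor1/(16t)\rfloor$ and $d=\lfloor c_1\min\{\log B,\sqrt s\}\rfloor$, for a small absolute constant $c_1$. For large $n$ we have $d\ge1$.

An input is $x=(r,\sigma,\omega)$, with independent uniform components $r\in[m]$, $\sigma\in\{\pm1\}^d$ and $\omega\in[-0.01,0.01]$. Define
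$$G_l=\sum_{z_j\in W:\ r_j=r}y_j\sigma_j^l-\frac12,\qquad P=\omega+\sum_{l=1}^d\frac{\sigma^l}{G_l^3},\qquad Q=P\prod_{l=1}^d\Big(\frac{G_l}{\sqrt s}\Big)^4 .$$
Each $|G_l|\ge1/2$, so $Q$ has the sign of $P$. Also, $Q$ is a polynomial of degree at most $4d$ in the $G_l$, and hence has degree at most $4d$ in $W$.

*The rule $\operatorname{sign}Q$ can be bagged.* Given the number $n'$ of points of $W$ in cell $r$, the $G_l+\frac12$ are independent sums of $n'$ uniform signs. Since $|P|\le9d$ and $4d\le s$,
$$\mathbb EQ^2\le C^d\,\mathbb E(1+n'/s)^{4d}\le C^d\,\mathbb Ee^{4dn'/s}\le C^d .$$

Except with probability $n^{-2}$, we have $n'\ge s/4$. The atoms of $G_l$ are then at most $C/\sqrt s$, so $\mathbb E[\,|G_l/\sqrt s|^{-1/2}\mid n']\le C$. By Markov's inequality, the product in $Q$ is at least $(C^dn^2)^{-8}$, except with probability $2n^{-2}$ in total. The uniform offset $\omega$ gives $\Pr(|P|<n^{-2})\le100n^{-2}$.

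After normalizing $Q$, we may therefore apply Lemma 4 with $\gamma=C^{-d}n^{-18}$. Its requirement becomes $B\ge C^dn^{78}$, which holds for large $C_0$ and small $c_1$. Except with probability $C/n$, the OOB error equals the leave-one-out error $\hat R^*$ of $\operatorname{sign}P$.

*This leave-one-out error has a heavy tail.* Condition on the cell assignments. With probability at least $1/2$, all $n_r$ lie in $[s/2,2s]$; assume that they do. The cell contributions $X_r$ to $n(\hat R^*-\frac12)$ are independent and centered.

Within one cell, put $u_i^l=y_i\sigma_i^l$ and $Y_l=\sum_iu_i^l$. The $Y_l$ are independent, and
$$y_iP(S_{-i},x_i)=y_i\omega_i+\sum_l\frac{u_i^l}{(Y_l-u_i^l-\frac12)^3}.$$
If $Y_l\in\{0,1\}$, the $l$-th summand is at most $-8/27$ for every $i$. In general, its absolute value is at most $w(Y_l)$, where $w(Y)=\max_\pm|Y\pm1-\frac12|^{-3}$. The bound on the atoms gives $\mathbb Ew(Y_l)\le C/\sqrt s$.

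Consider the events
$$E_l=\Big\{Y_l\in\{0,1\},\ \sum_{l'\ne l}w(Y_{l'})\le\tfrac14\Big\}.$$
They are disjoint, because $w=8$ on $\{0,1\}$. For small $c_1$, each has probability at least
$$\frac c{\sqrt s}\Big(1-\frac{Cd}{\sqrt s}\Big)\ge\frac c{2\sqrt s}.$$
Since $8/27>1/4+0.01$, every example in the cell is misclassified on $E_l$. Hence $\Pr(X_r\ge s/4)\ge cd/\sqrt s$.

Inequality (11) with $a=1/4$ now gives
$$\Pr\Big(|\hat R^*-\tfrac12|\ge\frac1{16m}\Big)\ge c\min\Big\{1,\frac{md}{\sqrt s}\Big\}\ge c\min\Big\{1,\frac{\log B}{\sqrt n\,t^{3/2}}\Big\}.$$
The right side is at least $c/\sqrt n$, so it absorbs the exceptional probability $C/n$ when $n\ge n_0$. ∎

## Appendix B: Proof of Proposition 1

The result and its operator method belong to OpenAI (2026). Because the source is a recent preprint, we include the argument as we recall it. No novelty is claimed here.

Add a small positive constant so that $P$ has no zeros on the cube. Let $\mathrm{AS}$ be $k$ times the probability in the proposition. For matrices indexed by the cube, put $\|A\|^2=2^{-k}\sum_{x,y}A_{xy}^2$.

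Let $\mathcal V_j=\{\sqrt{|P|}\,a:\deg a\le j\}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j\ominus\mathcal V_{j-1}$, which has dimension $\binom kj$. The matrix $M=\sum_j(j-k/2)\Pi_j$ satisfies $\|M\|^2=k/4$.

Multiplication $X_r$ by coordinate $r$ is symmetric and orthogonal, and it maps $\mathcal V_j$ into $\mathcal V_{j+1}$. It is therefore block tridiagonal. With the unitary $\Omega=\sum_j\mathrm i^j\Pi_j$,
$$MX_r-X_rM=(\Omega X_r\Omega^*-\Omega^*X_r\Omega)/(2\mathrm i).$$
This commutator has operator norm at most one, and its entries are $M_{xy}(y_r-x_r)$.

Let $b_j$ be the part of $\|M\|^2$ carried by pairs at Hamming distance $j$. The commutator bound gives $|M_{xy}|\le1/2$ for $x\ne y$, and
$$\sum_jjb_j\le k/4=\sum_jb_j .$$
Hence $k/4-b_1\le2b_0$.

Let $b^*$ be the part of $b_1$ carried by edges on which $f$ changes. Summing the nonnegative terms $1/4-M_{xy}^2$ over those edges gives $\mathrm{AS}/4\le2b_0+b^*$.

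Let $H$ be multiplication by $f(x)\prod_rx_r$. This function takes equal values at the two ends of each such edge. So $\|MH+HM\|^2\ge4(b_0+b^*)$, and
$$\mathrm{AS}\le2\|MH+HM\|^2=2\,\mathbb E(I+J-k)^2,\qquad\text{where }\Pr(I=i,J=j)=\|\Pi_iH\Pi_j\|^2 .$$
Both $I$ and $J$ are $\operatorname{Bin}(k,1/2)$. Parity is orthogonal to polynomials of degree below $k$, so $\Pi_iH\Pi_j=0$ when $i+j+D<k$.

Thus $\alpha=I-\frac k2+\frac D2$ and $\alpha'=J-\frac k2+\frac D2$ satisfy $\alpha+\alpha'\ge0$. This implies $(\alpha+\alpha')^2\le2(\alpha|\alpha|+\alpha'|\alpha'|)$. By symmetry of the binomial law,
$$\mathbb E\,\alpha|\alpha|=\mathbb E\int_{-D/2}^{D/2}|I-k/2+u|\,du\le\frac{D\sqrt k}2+\frac{D^2}4 .$$
Therefore $\mathbb E(I+J-k)^2+D^2=\mathbb E(\alpha+\alpha')^2\le2D\sqrt k+D^2$. We conclude that $\mathrm{AS}\le4D\sqrt k$, which implies the proposition. ∎
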